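# Deterministic Policies for MDPs with Relaxed Lexicographic Preferences: Exact Complexity and a Max-SAT Barrier

Claude

*Autonomous unpublished manuscript*

### Abstract

Finding an optimal stationary deterministic policy for a Markov decision process with relaxed lexicographic preferences is known to be NP-hard. We determine its exact complexity. The following hold for every fixed rational discount factor in $(0,1)$, already with deterministic transitions, two actions and costs in $\{0,1\}$. With two objectives, finding an optimal policy is $\mathrm{FP}^{\mathrm{NP}}$-complete. With three, comparing the optimal value with a threshold is $\mathrm{P}^{\mathrm{NP}}$-complete. With four, finding a policy with any nontrivial additive guarantee is $\mathrm{P}^{\mathrm{NP}}$-hard, whereas three objectives admit a fully polynomial additive approximation scheme on these instances. For stochastic transitions we also give conditional evidence that exhaustive search is optimal. For any fixed number $q\geq2$ of actions, solving two-objective problems with $n$ states in time $(q-\varepsilon)^n$, up to polynomial factors, would solve Max-SAT with $N$ variables and $N^{2-\theta}$ clauses of any width in time $O((2-\varepsilon')^N)$, for every $\theta>0$.

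## Introduction

A planner with several objectives can often rank them, while accepting a small loss in one for a gain in the next. A vehicle, for instance, may take a slightly slower route that needs less attention from its driver. Lexicographic Markov decision processes (LMDPs) express such preferences by attaching a *slack* to each objective (Wray *et al.* 2015).

Pineda *et al.* (2015) formulated the problem through nested sets of policies and related it to constrained MDPs (CMDPs) (Altman 1999). They showed that optimal randomized policies can be found in polynomial time. Using a theorem of Feinberg (2000), they also showed that finding an optimal deterministic policy is NP-hard in the maximum of the numbers of states, actions and objectives.

More is known when the targets are given explicitly. Deciding whether a stationary deterministic policy meets given targets is NP-complete (Chatterjee *et al.* 2006), even for two objectives (Delgrange *et al.* 2020). For one constraint and a finite horizon, deterministic policies with memory admit an approximation scheme (McMahan 2024). In an LMDP, however, each target is itself the result of an optimization. These results therefore determine neither the complexity of LMDPs nor their approximability. They also leave open whether one can do much better than trying every policy.

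In this paper we first classify the problem by its number $k$ of objectives. Table 1 gives the result for *graph instances*, which have deterministic transitions, two actions and costs in $\{0,1\}$. The hard instances use a fixed slack vector, so they are just labelled graphs. The upper bounds in the first two rows hold for all LMDPs.

Table 1: Complexity on graph instances, for stationary deterministic policies and a fixed rational discount factor $\gamma\in(0,1)$.

| Task | $k=2$ | $k=3$ | $k\geq4$ |
|---|---|---|---|
| Find an optimal policy | $\mathrm{FP}^{\mathrm{NP}}$-complete | $\mathrm{FP}^{\mathrm{NP}}$-complete | $\mathrm{FP}^{\mathrm{NP}}$-complete |
| Compare the last optimal value with a threshold | NP-complete | $\mathrm{P}^{\mathrm{NP}}$-complete | $\mathrm{P}^{\mathrm{NP}}$-complete |
| Find a policy exceeding each slack by at most $\eta$ | polynomial, also in $1/\eta$ | polynomial, also in $1/\eta$ | $\mathrm{P}^{\mathrm{NP}}$-hard for every $\eta<1/(1-\gamma)$ |

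We then show that, with stochastic transitions, one value function can record how many clauses of a formula are falsified. This takes only one two-action state per variable, even for nearly quadratically many clauses. Consequently, an exponential improvement on exhaustive search for two objectives would give one for Max-SAT on such formulas.

## Problem Definition

A multi-objective MDP consists of:

- finite sets $S$ of states and $A$ of actions, with an initial state $s_0$;
- transition probabilities $T(s'|s,a)$;
- cost functions $C_1,\dots,C_k:S\times A\to\mathbb{Q}$.

All numbers are rational and written in binary. We fix a rational discount factor $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. Throughout, a *policy* is a map $\pi:S\to A$, and its values are

$$V_i^\pi=\mathbb{E}\Big[\sum_{t\geq0}\gamma^tC_i(s_t,\pi(s_t))\Big].$$

For a single objective, an optimal policy can be found in polynomial time (Papadimitriou and Tsitsiklis 1987).

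### Relaxed lexicographic preferences

An LMDP $\mathcal L$ also has slacks $\delta_1,\dots,\delta_k\geq0$, where $\delta_i$ applies to objective $i$. Following Pineda *et al.* (2015), let $\Pi_0$ be the set of all policies and define

$$\hat V_i=\min_{\pi\in\Pi_{i-1}}V_i^\pi,\qquad \Pi_i=\{\pi\in\Pi_{i-1}\mid V_i^\pi\leq\hat V_i+\delta_i\}.$$

A policy is *optimal* if it lies in $\Pi_k$. We call it *$\eta$-optimal* if $V_i^\pi\leq\hat V_i+\delta_i+\eta$ for all $i$. With costs in $[0,1]$, every policy is $H$-optimal. We write $|\mathcal L|$ for the length of the input.

### Complexity classes

$\mathrm{P}^{\mathrm{NP}}$ and $\mathrm{FP}^{\mathrm{NP}}$ are the languages and the functions computable in polynomial time with an NP oracle. For decision problems we use many-one reductions. A search problem is *hard* for one of these classes if every member of the class can be computed in polynomial time with a **single** call to the search problem, whichever valid answer the call returns. It is *$\mathrm{FP}^{\mathrm{NP}}$-complete* if it is $\mathrm{FP}^{\mathrm{NP}}$-hard and some valid answer is computable in $\mathrm{FP}^{\mathrm{NP}}$.

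We use the following form of a theorem of Krentel (1988).

**Fact 1.** *For every $f\in\mathrm{FP}^{\mathrm{NP}}$ there is a polynomial-time map from inputs $I$ to satisfiable 3-CNF formulas $\Phi$ such that $f(I)$ is computable in polynomial time from $I$ and the lexicographically largest satisfying assignment $x^*$ of $\Phi$. If $f$ is Boolean, then $f(I)$ is the value $y^*$ that $x^*$ gives to a designated variable $y$.*

Here the leading variables hold the oracle answers. The others hold witnesses for the positive answers, and the resulting computation.

## Connections with Lexicographic Satisfiability

In this section we prove the results in Table 1, beginning with the upper bound.

**Lemma 1.** *For any LMDP, the values $\hat V_1,\dots,\hat V_k$ and an optimal policy are computable in polynomial time with an NP oracle.*

*Proof.* Each $V_i^\pi$ is found by solving a linear system, so its numerator and denominator have at most $B=|\mathcal L|^{O(1)}$ bits. Distinct values thus differ by at least $2^{-2B}$.

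Suppose $\hat V_1,\dots,\hat V_{i-1}$ are known. Then it is an NP question whether some $\pi\in\Pi_{i-1}$ extends a given partial policy and has $V_i^\pi\leq t$. Binary search finds a $t$ with $\hat V_i\leq t<\hat V_i+2^{-2B}$. Fixing actions one at a time then finds a policy in $\Pi_{i-1}$ with $V_i^\pi\leq t$, and hence with $V_i^\pi=\hat V_i$. Since every $\hat V_i$ is the value of a policy, bit lengths do not accumulate. The policy found for $i=k$ is optimal. □

### From formulas to graph instances

For the lower bounds, we let each policy spell a binary word. Two opposed objectives will prescribe the beginning of the word and maximize the rest. The variable gadgets follow the two-lane design of Even *et al.* (1976), and the use of labels to constrain a simple path is familiar from Mendelzon and Wood (1995).

Let $\Phi$ be a 3-CNF formula with variables $x_1,\dots,x_N$ and $m$ nonempty clauses. We build a directed graph $\mathcal G$ with edges labelled 0 or 1. It has a vertex $v_o$ for each occurrence $o$ of a literal, and a vertex $r_i$ for each variable. It also has a sequence of *hubs*. Consecutive hubs are joined by the following stages, in this order.

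1. **A choice stage for each $x_i$.** Two paths, called *lanes*, lead to the next hub, one for each value of $x_i$. All their edges have label 0. A lane passes through $v_o$ for every occurrence $o$ that its value makes false. The lane for $x_i=0$ also passes through $r_i$, followed by a fresh vertex. We pad with fresh vertices so that all lanes have the same length $\Lambda$.
2. **A checking stage for each clause.** The hub is the root of a tree with out-degrees at most two and all labels 0. Its leaves, all at depth two, are the vertices $v_o$ of the clause. Each such $v_o$ has a second edge, labelled 1, to the next hub.
3. **A reporting stage for each of $x_1,\dots,x_N$.** The hub has edges labelled 0 to $r_i$ and to a fresh vertex $r_i'$. Both have an edge to a fresh vertex $r_i''$, labelled 1 from $r_i$ and 0 from $r_i'$. An edge labelled 1 leads from $r_i''$ to the next hub.

The last hub has a loop labelled 0. Put $u=0^{N\Lambda}(001)^m$. The start vertex of $\mathcal G$ has an edge labelled 1 to the first hub. It also has an edge labelled 0 to a fresh *reference path*, which spells $u$ and ends in a loop labelled 1.

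Every vertex has one or two outgoing edges. A policy selects one at each vertex, and its *word* is the infinite sequence of labels read from the start vertex. We order words lexicographically. For an assignment $x$, let

$$\sigma(x)=1\,u\,(0x_11)(0x_21)\cdots(0x_N1)\,0^\infty .$$

This word is strictly increasing in $x$.

**Proposition 1.** *If $x$ satisfies $\Phi$, some policy follows the lanes of $x$ and has word $\sigma(x)$. Conversely, a policy whose word begins with $1u$ follows the lanes of a satisfying assignment $x$, and its word is at most $\sigma(x)$.*

*Proof.* Given a satisfying $x$, follow its lanes and cross each checking stage through a true literal. Cross reporting stage $i$ through $r_i$ if $x_i=1$, and through $r_i'$ otherwise. No vertex is repeated before the final loop, so a policy generates this walk. Its word is $\sigma(x)$.

Conversely, suppose the word of a policy begins with $1u$. At an inner vertex of a lane, the only edge labelled 0 continues that lane. Hence, while reading $0^{N\Lambda}$, the walk follows one lane per variable, which defines $x$. In particular, the policy selects the edge labelled 0 at every $v_o$ whose literal is false under $x$, and at every $r_i$ with $x_i=0$.

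Reading $001$ in a checking stage means reaching some $v_o$ of the clause and leaving by its edge labelled 1. That literal must be true, so $x$ satisfies $\Phi$.

From the hub of reporting stage $i$, the next three labels are $011$, $001$ or $000$. The first requires $x_i=1$, and the first two lead to the next hub. Thus these labels are at most $0x_i1$, and equality brings the walk to the next hub. By induction on $i$, the word is at most $\sigma(x)$. □

We now turn $\mathcal G$ into a graph instance $\mathcal L_\Phi$. Designate a variable $y$. For $j\in\{0,1\}$, let $\mathcal G_j$ be a copy of $\mathcal G$ in which the choice hub of $y$ keeps only its edge into the lane for $y=j$. Action $j$ at a new initial state $s_0$ leads to the start vertex of $\mathcal G_j$.

Choose a constant $c\geq1$ with $\rho=\gamma^c<1/2$, and replace each edge of the two copies by a path of $c$ steps. At states with one outgoing edge, both actions follow it. The costs are:

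- $C_1$ is the label of an edge on the first step of that edge, and 0 on all other steps;
- $C_2=1-C_1$;
- $C_3$ is 1 for action 0 at $s_0$ and throughout $\mathcal G_0$, and 0 elsewhere;
- $C_4=1-C_3$.

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$. The following hold for LMDPs with $k$ objectives, with hardness already on graph instances with slack $(\gamma,0,\dots,0)$.*

*(a) For every $k\geq2$, finding an optimal policy is $\mathrm{FP}^{\mathrm{NP}}$-complete.*

*(b) Deciding whether $\hat V_k\leq t$, for a given rational $t$, is NP-complete for $k=2$ and $\mathrm{P}^{\mathrm{NP}}$-complete for every $k\geq3$. For $k\geq3$ it is $\mathrm{P}^{\mathrm{NP}}$-hard even to distinguish $\hat V_k=0$ from $\hat V_k=H$.*

*(c) For every $k\geq4$ and every $0\leq\eta<H$, finding an $\eta$-optimal policy is $\mathrm{P}^{\mathrm{NP}}$-hard.*

*Proof.* Lemma 1 gives membership in $\mathrm{FP}^{\mathrm{NP}}$ and $\mathrm{P}^{\mathrm{NP}}$. For $k=2$, problem (b) is in NP because $\hat V_1$ is computable in polynomial time. For hardness we use the first two, three or four objectives of $\mathcal L_\Phi$. Larger $k$ is handled by inserting zero cost functions after $C_2$.

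For a word $z=z_0z_1\cdots$, put $\mathrm{val}(z)=\sum_tz_t\rho^t$. Since $\rho^t>\rho^{t+1}/(1-\rho)$, this function is strictly increasing in $z$. A policy whose word in its chosen copy is $z$ has

$$V_1^\pi=\gamma\,\mathrm{val}(z),\qquad V_2^\pi=H-V_1^\pi .$$

The only attainable word beginning with 0 is $0u1^\infty$. Therefore

$$\hat V_1+\delta_1=\gamma\,\mathrm{val}(0u1^\infty)+\gamma=\gamma\,\mathrm{val}(1u1^\infty).$$

So $\Pi_1$ consists of the policies with word at most $1u1^\infty$, and $\Pi_2$ consists of those with the largest such word.

A word that is at most $1u1^\infty$ is at least $1u0^\infty$ exactly when it begins with $1u$. By Proposition 1, we have $\hat V_2\leq H-\gamma\,\mathrm{val}(1u0^\infty)$ if and only if $\Phi$ is satisfiable. This proves (b) for $k=2$.

Now take $\Phi$ and $y$ from Fact 1, choosing $y$ arbitrarily for part (a). By Proposition 1, the largest word in $\Pi_1$ is $\sigma(x^*)$, and any policy with this word follows the lanes of $x^*$. Thus $x^*$ can be read from any policy in $\Pi_2$, which proves (a).

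Moreover, every policy in $\Pi_2$ takes action $y^*$ at $s_0$. Action 1 gives $(V_3^\pi,V_4^\pi)=(0,H)$, and action 0 gives $(H,0)$. Hence $(\hat V_3,\hat V_4)$ is $(0,H)$ if $y^*=1$, and $(H,0)$ if $y^*=0$. This completes (b).

Finally, a policy taking action $1-y^*$ at $s_0$ exceeds $\hat V_3$ or $\hat V_4$ by $H$. For $\eta<H$, the first action of every $\eta$-optimal policy is therefore $y^*$, which proves (c). □

Hardness persists when every slack is a positive constant, and it then extends to checking a proposed policy.

**Corollary 1.** *On graph instances with slack $(\gamma^2,1,\gamma/2)$, deciding whether a given policy is optimal is $\mathrm{P}^{\mathrm{NP}}$-complete. With slack $(\gamma^2,1,\gamma/2,\gamma/2)$, finding a $(\gamma/2)$-optimal policy is $\mathrm{P}^{\mathrm{NP}}$-hard.*

*Proof.* Membership follows from Lemma 1. For hardness, take $\Phi$ from Fact 1 and add a new initial state. Its *paid* action has costs $(0,1,0,0)$ and leads to $\mathcal L_\Phi$. Its *free* action has zero costs and leads to a copy of $\mathcal L_\Phi$ in which $C_3=C_4=1$ everywhere. A continuation with values $(V_1,\dots,V_4)$ in $\mathcal L_\Phi$ then gives, respectively,

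$$(\gamma V_1,\ 1+\gamma V_2,\ \gamma V_3,\ \gamma V_4)\quad\text{or}\quad(\gamma V_1,\ \gamma V_2,\ \gamma H,\ \gamma H).$$

The first slack admits exactly the continuations in the old $\Pi_1$. On that set, $V_2=H-V_1$ varies by at most $\gamma$. So the second slack retains all the admitted free policies, and exactly those paid policies that continue in the old $\Pi_2$.

If $y^*=1$, the new $\hat V_3$ is 0. If $y^*=0$, every retained policy has third value $\gamma H$, and the new $\hat V_4$ is 0. With three objectives, a free policy that follows the reference path is thus optimal exactly when $y^*=0$. This suffices, as $\mathrm{P}^{\mathrm{NP}}$ is closed under complement. With four objectives, since $\gamma/2+\gamma/2<\gamma H$, a $(\gamma/2)$-optimal policy must pay and then take action $y^*$. □

### Approximation with three objectives

On graph instances, the number four in Theorem 1(c) cannot be lowered for $\eta>0$ unless P = NP. Although $\hat V_3$ is hard to estimate, Algorithm 1 finds a nearly optimal policy without estimating it.

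With deterministic transitions, a sequence of actions determines a sequence of states. Call the sequence *consistent* if it takes the same action whenever it revisits a state.

**Algorithm 1:** Approximation for three objectives and deterministic transitions

1. Put $\varepsilon=\eta/2$, and let $D\geq0$ be the least integer with $\gamma^DH\leq\varepsilon$.
2. For each consistent sequence of $D$ actions, find a policy minimizing $V_1$ among those that begin with it.
3. Let $R$ be the set of these policies that satisfy $V_1^\pi\leq\hat V_1+\delta_1$.
4. Put $v=\min_{\pi\in R}V_2^\pi$.
5. Return a policy minimizing $V_3$ in $\{\pi\in R\mid V_2^\pi\leq v+\delta_2+\varepsilon\}$.

**Proposition 2.** *For deterministic transitions, costs in $[0,1]$, $k\leq3$ and $0<\eta\leq1$, Algorithm 1 returns an $\eta$-optimal policy in time $|A|^D(|\mathcal L|/\eta)^{O(1)}$. For fixed $\gamma$ and $|A|$, this is polynomial in $|\mathcal L|$ and $1/\eta$.*

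*Proof.* Append zero objectives if $k<3$. Beginning with a given consistent sequence amounts to prescribing the actions at some states. Each minimization in line 2 is therefore a single-objective MDP. Since $D=O(1+\log(1/\eta))$ for fixed $\gamma$, the time bounds follow.

For $\pi\in\Pi_1$, let $\bar\pi$ be the policy found in line 2 for the first $D$ actions of $\pi$. Then $V_1^{\bar\pi}\leq V_1^\pi$, so $\bar\pi\in R$. Also $|V_i^{\bar\pi}-V_i^\pi|\leq\gamma^DH\leq\varepsilon$ for every $i$. As $R\subseteq\Pi_1$, it follows that $\hat V_2\leq v\leq\hat V_2+\varepsilon$.

Take $\pi\in\Pi_2$ with $V_3^\pi=\hat V_3$. Then $V_2^{\bar\pi}\leq v+\delta_2+\varepsilon$, so $\bar\pi$ is a candidate in line 5. The three values of the returned policy are therefore at most $\hat V_1+\delta_1$, $\hat V_2+\delta_2+2\varepsilon$ and $\hat V_3+\varepsilon$. □

## Connections with Max-SAT

Evaluating all policies solves any LMDP in time $|A|^{|S|}|\mathcal L|^{O(1)}$. In this section we relate improvements on this bound to Max-SAT, the problem of finding an assignment that satisfies as many clauses of a CNF formula as possible. Transitions may now be stochastic.

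A reduction that preserves the base of the exponent cannot spend a state on each clause. We represent a clause by a path through the states of its variables. Paths of different clauses cross, creating unwanted paths, and we separate them by working modulo different primes. The Chinese remainder encoding is adapted from Chen (2020), and the enumeration of its possible values from Williams (2018). Both were developed for inner products.

Fix $q\geq2$ and put $b=\lceil\log_2q\rceil$. Consider a formula whose clauses have between 1 and $w$ literals, and in which each variable occurs in at most $d$ clauses. Suppose its variables form $n$ blocks of $b$ variables. For each block $i$, we are given a set $D_i\subseteq\{0,1\}^b$ of $q$ allowed assignments, which we identify with the $q$ actions.

Color the clauses greedily with $\ell=wbd$ colors, so that clauses of the same color meet disjoint sets of blocks. This is possible because a clause shares a block with at most $w(bd-1)$ others. If a clause meets the blocks $i_1<\dots<i_r$, its *route* is

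$$0\to i_1\to\dots\to i_r\to n+1.$$

For a color $c$, an action $a$ and $0\leq i<j\leq n+1$, define $\chi_c(i,a,j)\in\{0,1\}$ as follows. It equals 1 exactly when some clause of color $c$ has the edge $i\to j$ on its route, and either $i=0$ or $a$ falsifies all the literals of that clause in block $i$.

Let $p_c$ be the $(n+c)$-th prime, so that $n<p_c\leq(n+\ell)^2$. Put

$$M=p_1\cdots p_\ell,\qquad Y=1+\lceil4/\gamma\rceil(nM)^{w+2},\qquad\lambda=H/Y^{w+1}.$$

Let $\omega(i,a,j)\in\{0,\dots,M-1\}$ be the integer congruent to $\chi_c(i,a,j)$ modulo $p_c$ for every $c$.

The MDP has states $0,\dots,n+1$ and a sink, with $s_0=0$. For $0\leq i<j\leq n+1$, set

$$T(j|i,a)=\frac{\omega(i,a,j)}{\gamma Y}.$$

Since $\omega(0,a,n+1)=0$, each state and action has at most $n$ nonzero weights. These probabilities therefore sum to at most $nM/(\gamma Y)\leq1$, and the remainder goes to the sink. The sink and state $n+1$ are absorbing. Let $C_1$ be 1 at state $n+1$ and 0 elsewhere, and let $C_2=1-C_1$.

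The actions of a policy at states $1,\dots,n$ form an assignment in $D_1\times\dots\times D_n$.

**Proposition 3.** *For every policy $\pi$ there is an integer $G(\pi)\in[0,Y^{w+1}]$ with*

$$G(\pi)\leq V_1^\pi/\lambda\leq G(\pi)+\tfrac12 .$$

*For each color $c$, the number of clauses of color $c$ falsified by $\pi$ equals $G(\pi)\bmod p_c$.*

*Proof.* Define

$$F_e=\sum_{0=i_0<i_1<\dots<i_e=n+1}\ \prod_{h=0}^{e-1}\omega(i_h,\pi(i_h),i_{h+1}).$$

This is an integer between 0 and $(nM)^e$. State $n+1$ is first reached at time $e$ with probability $F_e/(\gamma Y)^e$, and the discounted cost is then $\gamma^eH$. Hence

$$V_1^\pi/\lambda=\sum_{e\geq1}F_e\,Y^{w+1-e}.$$

Let $G(\pi)$ be the sum of the terms with $e\leq w+1$. It is an integer, and it is at most $Y^{w+1}$ because $V_1^\pi\leq H$. The remaining terms are nonnegative, with sum at most

$$(nM)^{w+1}\sum_{j\geq1}(nM/Y)^j\leq\frac{2(nM)^{w+2}}{Y}\leq\frac12 .$$

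Since $Y\equiv1\pmod{p_c}$, we have $G(\pi)\equiv\sum_{e\leq w+1}F_e\pmod{p_c}$. Modulo $p_c$, this sum counts the paths from 0 to $n+1$ with at most $w+1$ edges, all satisfying $\chi_c(i,\pi(i),j)=1$.

Each of the states $1,\dots,n$ lies on the route of at most one clause of color $c$. Consecutive edges of a counted path therefore belong to the same clause. The path is the whole route of that clause, and $\pi$ falsifies the clause. Conversely, the route of every falsified clause of color $c$ is counted. There are at most $n<p_c$ such clauses, so the residue equals their number. □

Thus $G(\pi)$ determines how many clauses are falsified. That number is not monotone in $G(\pi)$, so Algorithm 2 uses the slack to try each value in turn.

**Algorithm 2:** Max-SAT over $D_1\times\dots\times D_n$ using an LMDP solver

1. Build the MDP above and compute $\hat V_1$.
2. For each integer $g\in[0,Y^{w+1}]$ with $\lambda(g+\frac12)\geq\hat V_1$, find a $(\lambda/4)$-optimal policy for the slack $\big(\lambda(g+\frac12)-\hat V_1,\ 0\big)$.
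3. Among the assignments obtained, return one satisfying the most clauses.

**Proposition 4.** *Algorithm 2 returns a best assignment in $D_1\times\dots\times D_n$.*

*Proof.* Let $\pi^*$ represent a best assignment, and consider $g=G(\pi^*)$. By Proposition 3, this $g$ is tried and $\pi^*\in\Pi_1$. Since $V_2=H-V_1$, we get $\hat V_2\leq H-\lambda g$. The policy $\pi$ found for $g$ therefore satisfies

$$g-\tfrac14\leq V_1^\pi/\lambda\leq g+\tfrac34 .$$

Proposition 3 gives $|G(\pi)-g|\leq\frac34$, so $G(\pi)=g$. Hence $\pi$ and $\pi^*$ falsify equally many clauses of each color. □

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$, an integer $q\geq2$ and $\alpha\in(0,1)$. Suppose that, for two-objective LMDPs with $q$ actions and costs in $\{0,1\}$, an $\eta$-optimal policy can be found in time $q^{\alpha|S|}(|\mathcal L|+1/\eta)^{O(1)}$. Then, for every $\theta\in(0,1)$, Max-SAT with $N$ variables and at most $N^{2-\theta}$ clauses of any width can be solved in time $2^{\alpha'N+o(N)}$, where*

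$$\alpha'=1-(1-\alpha)\frac{\log_2q}{\lceil\log_2q\rceil}<1 .$$

*In particular, $\alpha'=\alpha$ when $q$ is a power of two.*

*Proof.* Remove repeated literals and tautologies, and let $m\geq1$ be the number of remaining clauses. Put $w=\lceil\log_2^2N\rceil$ and $d=\lceil mw^2/N\rceil$. We generate instances for Algorithm 2 in three steps, solve each, and keep the assignment that does best on the original formula.

*Reducing the width.* We use the branching of Schuler (2005). While some clause has more than $w$ literals, either cut it to its first $w$ literals, or set those literals to false and simplify. A branch has at most $m$ steps of the first kind and $N/w$ of the second. It is determined by the positions of the latter, so there are at most $(m+N+1)^{N/w}=2^{o(N)}$ leaves.

Cutting never increases the number of clauses that an assignment satisfies. Every assignment also has a branch on which that number is unchanged: cut exactly when it satisfies one of the $w$ literals. So there is a leaf at which every optimal assignment, together with the values fixed on the way, is optimal for the original formula.

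*Reducing occurrences.* At a leaf, at most $mw/d\leq N/w$ variables occur in more than $d$ clauses. Try all $2^{o(N)}$ assignments to them, discarding clauses that have become constant. Keep the fixed variables as dummies, and restore their fixed values in the answer.

*Choosing the allowed assignments.* Put $t=\lceil\log_2N\rceil$ and $Q=2^b$. Add dummies so that the number of blocks, $n=N/b+O(\log N)$, is a multiple of $t$. We use a deterministic version of random domain restriction (see Beigel and Eppstein 2005).

A product of $t$ random $q$-element subsets of $\{0,1\}^b$ contains a given point with probability $(q/Q)^t$. So any set of points has at least this fraction inside one such product. The greedy algorithm therefore covers all $Q^t$ assignments to $t$ blocks with at most $\lceil tb(Q/q)^t\rceil$ products, in time polynomial in $N$. Doing this for each group of $t$ blocks covers all assignments with at most

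$$(2tb)^{n/t}(Q/q)^n=2^{o(N)}(Q/q)^n$$

sets $D_1\times\dots\times D_n$. Run Algorithm 2 on each. By Proposition 4, an optimal assignment is among the results.

*Running time.* We have $\ell=O(N^{1-\theta}\log^6N)$ and $\log M=O(\ell\log N)$. Hence

$$\log Y^{w+1}=O(w^2\ell\log N)=O(N^{1-\theta}\log^{11}N)=o(N).$$

Each run of Algorithm 2 thus makes $2^{o(N)}$ calls. Each call has $n+3$ states, polynomial input length and $1/\eta=2^{o(N)}$. The total time is $2^{o(N)}(Q/q)^nq^{\alpha n}=2^{\alpha'N+o(N)}$. □

## Comparison with Earlier Hardness Results

Since $\hat V_1$ is easy to compute, a two-objective LMDP with $\delta_2=0$ is a CMDP with one constraint. Theorems 1(a) and 2 therefore apply to such CMDPs as well. If costs may be large binary numbers, completeness as in Theorem 1(a) also follows from the result of Krentel (1988) on Knapsack. Our construction shows that it needs neither large numbers nor chance.

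With three objectives the two models separate. Pineda *et al.* (2015) reduce each search problem to a sequence of instances of the other. For decision problems, CMDP feasibility is in NP for any number of constraints, whereas the question in Theorem 1(b) is $\mathrm{P}^{\mathrm{NP}}$-complete. Unless NP = coNP, that question cannot be translated in polynomial time into the feasibility of one CMDP, or of one mixed-integer linear program.

The earlier hardness proofs start from Hamiltonian Cycle or Subset Sum. Up to polynomial factors, these can be solved in time $2^n$ regardless of the degree (Held and Karp 1962) and in time $2^{n/2}$ (Horowitz and Sahni 1974), respectively. They therefore cannot show that the base $q$ is optimal for every $q$.

Theorem 2 is an unconditional reduction, but the lower bound it yields is conditional. Exhaustive search has the optimal base for every fixed $q\geq2$ and $k\geq2$, provided that for some $\theta>0$, Max-SAT with $N^{2-\theta}$ clauses has no $O((2-\varepsilon)^N)$-time algorithm for any $\varepsilon>0$.

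We do not assume the Exponential Time Hypothesis or its strong form, whose refutation was recently announced (OpenAI 2026). For formulas of length $L$, the new algorithms are reported to give time $2^{O(L/\sqrt{\log L})}$ (MIT Hardness Group *et al.* 2026). This exceeds $2^N$ already at $L=N^{1.1}$. The same paper reports that the hypothesis of Cygan *et al.* (2016) for CNF formulas of unrestricted width remains open. Our assumption limits the number of clauses, and we do not know whether it follows from theirs. We know of no algorithm that refutes it.

## Conclusion

We have shown that finding an optimal deterministic policy for an LMDP is $\mathrm{FP}^{\mathrm{NP}}$-complete, already on labelled graphs with two objectives and a fixed discount factor. On these instances a third objective makes the value problem $\mathrm{P}^{\mathrm{NP}}$-complete. A fourth moves policy approximation from polynomial time to $\mathrm{P}^{\mathrm{NP}}$-hardness. With stochastic transitions, lowering the base of exhaustive search for two objectives would do the same for Max-SAT with $N^{2-\theta}$ clauses.

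Two limits remain. Proposition 2 is proved only for deterministic transitions. Theorem 2 does not cover formulas with an arbitrary polynomial number of clauses, and extending it to them would weaken the assumption behind the lower bound.
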